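\documentclass[10pt]{article}
\usepackage[margin=0.8in]{geometry}
\usepackage{amsmath,amsthm,amssymb,algorithm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newenvironment{proofsketch}{\begin{proof}[Proof sketch]}{\end{proof}}
\newcommand{\ndir}{n_{\mathrm{dir}}}
\newcommand{\npil}{n_{\mathrm{pil}}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\diag}{\mathrm{diag}}

\title{How Far Causal Direction Detection Rates Can Be Forecast\\ in Regular Bivariate LiNGAMs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Causal Direction Detection Rate (CDDR) diagnostic plots the probability of each causal discovery outcome against sample size. The plot ends at the size $N$ of the dataset, and its published guarantee concerns a fixed subsample size. We determine how far it can be continued. We study DirectLiNGAM and the test-based approach, with Gaussian kernels on standardized variables, in bivariate linear non-Gaussian models. The sources have bounded sixth moments and Fisher information, and their excess Fisher information $\nu^2$ is comparable to their squared total variation distance from the Gaussian. At correlation $\rho$, finding the direction takes order $\ndir=1/\{\rho^2(1-\rho^2)\nu^2\}$ observations. We show that a pilot of size $N\gg\npil=\rho^{-2}+\nu^{-2}$ consistently forecasts the rates of correct, reversed and inconclusive outcomes at all sizes $n\ge N$, even if it is far too small to reveal the direction. For $n\gg N$, the asymptotic minimax error has order $\sqrt{\npil/N}$. When $|\rho|$ is bounded away from one, the rise of the detection rate can be located as far out as $o(N^2)$, and no estimator extends this range. Under sufficiently small assumption violations of any form, we still forecast the size beyond which at least one direction is rejected, although the full curve can no longer be forecast.
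\end{abstract}

\section{Introduction}

Deciding how much data to collect is a basic step in any study of a causal relation. It is a difficult step in functional causal discovery. Under the Linear Non-Gaussian Acyclic Model (LiNGAM) the direction between two variables is identified \cite{shimizu06}, but the evidence in each observation can be arbitrarily weak.

Prakash, Xia and Erosheva \cite{cddr} introduced the Causal Direction Detection Rate (CDDR) diagnostic to display the role of sample size. From $N$ observations, it estimates the probability of each outcome of a causal discovery method at sizes $n\le N$. They apply it to DirectLiNGAM \cite{shimizu11} and to a test-based approach, which runs the test of Sen and Sen \cite{sen} in both directions. Their Theorem 1 treats fixed $n$. Standard subsampling arguments reach $n=o(N)$ \cite{politis}.

This leaves open the case in which guidance is most needed. If neither direction is rejected, the reason may be a lack of identifiability or a lack of data \cite[Table 1]{cddr}, and one wants to see the plot to the right of $N$. There are good reasons to doubt that this is possible. Black-box evaluation of an algorithm at size $n$ requires many times $n$ observations \cite{luo}. In ordinary power analysis, a pilot estimate of the required sample size generally becomes stable only when the pilot could itself detect the effect \cite{trust}.

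In this paper, we show that causal direction is an exception. The evidence for a direction is a product of two factors, one determined by the correlation and one by the non-Gaussianity. Both can be measured accurately while their product is still undetectable. For a regular class of LiNGAMs, and for the two methods above, we use this to forecast how often a larger study will be right, wrong or inconclusive. The forecast does not say which direction that study will report. We prove that its asymptotic error has the optimal order. Away from perfect correlation, the pilot can be nearly as small as the square root of the size of the study, and no smaller.

We first describe the setting, then give the forecast, the lower bounds and the effect of assumption violations. Examples and a discussion of related work follow. Complete proofs are in the appendix.

\section{Methods}

\subsection{Oriented Detection Rates in the Bivariate LiNGAM}

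Let $W=(W_1,W_2)$ have independent coordinates, called sources, with mean zero, variance one and absolutely continuous densities $p_1,p_2$. For $0<|\rho|<1$, set
\begin{equation}\label{eq:model}
\text{cause}=W_1,\qquad \text{effect}=\rho W_1+\sqrt{1-\rho^2}\,W_2 .
\end{equation}
The pair $(X,Y)$ consists of these variables in an unknown order, each with unknown location and positive scale. Observations are i.i.d. We measure non-Gaussianity by
\[
\nu^2=J_1+J_2-2,\qquad J_j=\int (p_j')^2/p_j ,
\]
which vanishes only if both sources have the standard normal density $p_0$. The \emph{regular class} $\mathcal P_K$ contains the laws of $(X,Y)$ for which
\begin{equation}\label{eq:class}
EW_j^6\le K,\qquad 0<\nu\le K,\qquad \|p_1-p_0\|_1+\|p_2-p_0\|_1\ge \nu/K .
\end{equation}
Any fixed pair of sources with finite sixth moments and Fisher information, not both Gaussian, qualifies for some $K$. The last condition prevents the non-Gaussianity from escaping to ever finer scales or ever rarer events. We fix $K$ large enough to include the nearly Gaussian family in Section \ref{sec:weak}. Two sample sizes govern the results:
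\begin{equation}\label{eq:sizes}
\ndir=\frac1{\rho^2(1-\rho^2)\nu^2},\qquad
\npil=\frac1{\rho^2}+\frac1{\nu^2},\qquad
\frac{\npil}{\ndir}=(1-\rho^2)(\rho^2+\nu^2).
\end{equation}

To define the methods, let the \emph{dependence function} of a random pair $V$ be
\[
\Delta[V](s,t)=Ee^{i(sV_1+tV_2)}-Ee^{isV_1}\,Ee^{itV_2}.
\]
For a sample, expectations refer to its empirical law. Fix a centered normal law $\Lambda$. Let $\mathcal H$ be the complex-valued space $L^2(\Lambda\otimes\Lambda)$, with the real part of the usual inner product. Then $\|\Delta[V]\|^2$ is the Hilbert--Schmidt Independence Criterion (HSIC) \cite{gretton} for the Gaussian kernel $k$ with spectral measure $\Lambda$.

Given $n$ observations and a direction, let $\hat V$ be the sample of predictors and least-squares residuals, each standardized to mean zero and variance one. The statistic for that direction is $n\|\Delta[\hat V]\|^2$. We set $\Delta=0$ for singular samples.
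\begin{enumerate}
\item \emph{DirectLiNGAM} reports the direction with the smaller statistic.
\item The \emph{test-based approach} rejects a direction if its statistic exceeds the $1-\alpha$ quantile of its bootstrap law, for a fixed $\alpha\in(0,1)$. The bootstrap draws $n$ points from the product of the two marginals of $\hat V$ and repeats the regression and standardization. If exactly one direction is rejected, the other is reported.
\end{enumerate}
Bootstrap probabilities are taken without Monte Carlo error.

The \emph{oriented rates} $r_n(P)$ are the probabilities under $P^n$ of four outcomes: the correct direction is reported, the reverse is reported, both are rejected, or neither is rejected. The last two are zero for DirectLiNGAM. This is the CDDR plot with its lines named relative to the true direction. We compare rate vectors in the maximum norm $|\cdot|$. Positive constants $c,C$ depend only on $K$, $\alpha$ and $\Lambda$.

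\begin{proposition}\label{prop:dir}
(a) Every $P\in\mathcal P_K$ has a twin $P^\dagger\in\mathcal P_K$ with the opposite direction, the same $\rho$ and $\nu$, and $\TV(P^n,(P^\dagger)^n)\le\sqrt{n/\ndir}$ for all $n$.

(b) Along any sequence in $\mathcal P_K$ with $n/\ndir\to\infty$, the correct rate tends to $1$ for DirectLiNGAM and to $1-\alpha$ for the test-based approach.
\end{proposition}

Thus $\ndir$ is the scale on which the direction becomes detectable. A pilot with $N\ll\ndir$ cannot tell $P$ from its twin. It therefore cannot forecast the rate of the named outcome $X\to Y$, which is why we work with oriented rates.

\subsection{Forecasting Beyond the Observed Sample Size}

When $N\ll\ndir$, each of the two empirical dependence functions is dominated by noise. Once they are aligned, however, they contain almost the same noise. Put
\[
R_u=\begin{pmatrix}\cos u&\sin u\\-\sin u&\cos u\end{pmatrix}.
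\]
Let $\hat\rho$ be the sample correlation and $\hat\varphi=\arccos\hat\rho$. Let $\hat\theta\in(-\pi/4,\pi/4]$ equal $\hat\varphi$ modulo $\pi/2$. If $\hat V$ is the standardized sample for one direction, then the one for the other direction is
\begin{equation}\label{eq:reverse}
\diag(1,-1)R_{\hat\varphi}\hat V=\hat\Pi R_{\hat\theta}\hat V,
\qquad \hat\Pi=\diag(1,-1)R_{\hat\varphi-\hat\theta}.
\end{equation}
The reflection $\hat\Pi$ only changes the signs or the order of the coordinates, so it does not affect HSIC. Algorithm \ref{alg} removes it and subtracts the two dependence functions before taking a norm.

\begin{algorithm}[ht]
\caption{Procedure to Forecast Oriented Detection Rates from a Pilot of Size $N$}\label{alg}
\begin{enumerate}
\item Fix either direction as a working direction. Compute $\hat V$ and $\hat\theta$.
\item Set $\hat\delta=\Delta[R_{\hat\theta}\hat V]-\Delta[\hat V]$.
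\item Let $\hat V^*$ be a standardized bootstrap sample of size $N$, drawn as in the test-based approach. Put $U^*=\sqrt N\,\Delta[\hat V^*]$, and let $\hat q$ be the $1-\alpha$ bootstrap quantile of $\|U^*\|^2$.
\item For each target size $n$, use $\|U^*\|^2$ as the statistic of the correct direction and $\|U^*+\sqrt n\,\hat\delta\|^2$ as that of the reverse direction. Apply the decision rule, with both critical values equal to $\hat q$. Return the bootstrap probabilities $\hat r_n$ of the outcomes.
\end{enumerate}
\end{algorithm}

Only $N\times N$ kernel matrices are needed. For samples $V,V'$, put $(\mathbf K_j)_{il}=k(V_{ij}-V'_{lj})$ and let $\mathbf H$ be the centering matrix. Then $\langle\Delta[V],\Delta[V']\rangle=N^{-2}\mathrm{tr}(\mathbf H\mathbf K_1\mathbf H\mathbf K_2^\top)$. The same inner products serve all target sizes.

\begin{theorem}\label{thm:upper}
There is a function $\varepsilon(x)$, depending only on $K,\alpha,\Lambda$ and tending to zero as $x\to\infty$, with the following property. For either method, either working direction, every $P\in\mathcal P_K$ and all $M,N\ge3$,
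\[
E\sup_{n\ge M\npil}|\hat r_n-r_n(P)|\le C\sqrt{\frac{\npil}{N}}+\varepsilon(\min\{M,N\}).
\]
In particular, $E\sup_{n\ge N}|\hat r_n-r_n(P)|\to0$ whenever $N/\npil\to\infty$.
\end{theorem}

\begin{proofsketch}
The population version of $\hat\delta$ has norm of order $|\theta|\nu$, where $\theta$ is the population angle. Since $\hat\delta$ is an increment over an angle of about $\theta$, its noise has order $|\theta|/\sqrt N$. Estimating the angle adds a relative error of order $1/(|\rho|\sqrt N)$. The total relative error is therefore of order $\sqrt{\npil/N}$. At size $n$, the two dependence functions behave like a Gaussian element and a shift of that element. The outcome probabilities are Lipschitz in the relative error of the shift, uniformly in $n$. The appendix gives the details.
\end{proofsketch}

\subsection{Lower Bounds for Any Forecast}

Part (a) of the next theorem matches the error in Theorem \ref{thm:upper}. Part (b) shows that a pilot of order $\npil$ is needed at every distribution in the class, whatever the causal discovery method.

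\begin{theorem}\label{thm:lower}
(a) Fix either of the two methods and $L\ge1$. For all large $N$, there are $P,P'\in\mathcal P_K$ and a size $n\in[cN^2/L^2,\,CN^2/L^2]$ such that every estimator $\tilde r$ based on $N$ observations satisfies
\[
\max_{Q\in\{P,P'\}}E_Q|\tilde r-r_n(Q)|\ge c/\sqrt L .
\]
The two laws have the same direction and sources, and both have $\npil\le N/L$.

(b) Suppose that an arbitrary method has correct rate at least $3/4$ at some $P\in\mathcal P_K$ and some size $n$. Then there is $P'\in\mathcal P_K$ such that every estimator of that rate from $N$ observations has expected absolute error at least
\[
\tfrac1{16}\Big(1-C\sqrt{N/\npil(P)}\Big)
\]
under $P$ or under $P'$.
\end{theorem}

\begin{proofsketch}
For (a), take $\rho=\nu=\sqrt{2L/N}$ and increase $\rho$ by $N^{-1/2}$. The pilot cannot reliably detect this change, which rescales the sample-size axis by a relative amount of order $L^{-1/2}$. For (b), shrink the smaller of $|\rho|$ and $\nu$ until $n$ observations cannot separate the resulting law from its twin.
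\end{proofsketch}

\begin{remark}
Define the minimax error of a long-range forecast by
\[
\mathcal R_N(L)=\inf_{(\tilde r_n)}\ \sup_{P\in\mathcal P_K:\ \npil\le N/L}\ E\sup_{n\ge N\log N}|\tilde r_n-r_n(P)| .
\]
Theorem \ref{thm:upper} with $M=\log N$ and Theorem \ref{thm:lower}(a) give, for both methods and every $L\ge1$,
\[
cL^{-1/2}\le\liminf_{N\to\infty}\mathcal R_N(L)\le\limsup_{N\to\infty}\mathcal R_N(L)\le CL^{-1/2}.
\]
\end{remark}

\begin{remark}\label{rem:horizon}
By \eqref{eq:sizes}, $\ndir\le\npil^2/\{4(1-\rho^2)\}$, with equality when $|\rho|=\nu$. If $|\rho|$ is bounded away from one, the consistency condition $N/\npil\to\infty$ therefore forces $\ndir=o(N^2)$. Models with $|\rho|=\nu$ attain this whole range. Theorem \ref{thm:lower}(a) gives inconsistency at order $N^2$, and Theorem \ref{thm:lower}(b) applies at every such law with $\ndir\gg N^2$.
\end{remark}

\subsection{Forecasting under Assumption Violations}

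A violation that is invisible in the pilot can dominate a larger study. One useful feature of the test-based plot survives: the size at which the outcome ``neither rejected'' disappears. Write $d_H(P,Q)=\|\sqrt{dP}-\sqrt{dQ}\|_2$ for the Hellinger distance.

\begin{theorem}\label{thm:robust}
Let $P_N\in\mathcal P_K$ satisfy $\npil/N\to0$ and $\npil/\ndir\to0$. Let the data be i.i.d.\ from any laws $Q_N$ with $d_H(Q_N,P_N)=o(\npil^{-1/2})$. Assume that $Q_N$ has bounded sixth moments in the affine coordinates that recover the sources under $P_N$. There are numbers $n_0\asymp\ndir$, depending only on $P_N$, such that the following hold for the test-based approach.

(a) The pilot estimate $\hat n_0=4\hat q/\|\hat\delta\|^2$ satisfies $\hat n_0/n_0\to1$ in probability.

(b) For fixed $\epsilon\in(0,1)$, the rate of rejecting neither direction tends to zero uniformly over $n\ge(1+\epsilon)n_0$. If $Q_N=P_N$, it stays bounded away from zero at $n=\lceil(1-\epsilon)n_0\rceil$.

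(c) If also $N/\ndir\to0$, one can choose such $Q_N$ with $\TV(Q_N^N,P_N^N)\to0$ for which the rate of rejecting both directions at $n=\lceil\ndir\rceil$ tends to one. Under $P_N$ this rate is at most $\alpha+o(1)$.
\end{theorem}

\begin{proofsketch}
If neither test rejects, both scaled dependence functions lie in a ball of radius about $\sqrt{\hat q}$. This is impossible once their distance, about $\sqrt n\|\hat\delta\|$, exceeds its diameter. A small violation moves the two functions together and has a negligible relative effect on their distance.
\end{proofsketch}

The permitted violations can be much larger than $\ndir^{-1/2}$, which is already enough to reverse the direction.

\section{Examples}

\subsection{Weak Correlation and a Nearly Gaussian Cause}\label{sec:weak}

Fix a smooth, compactly supported $g\ne0$ with $\int x^jg\,p_0=0$ for $j=0,1,2$. For small $t>0$, take
\begin{equation}\label{eq:family}
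p_1=p_0(1+tg),\qquad p_2=p_0 .
\end{equation}
Then $\nu^2=t^2\int (g')^2p_0/(1+tg)$ and $\|p_1-p_0\|_1=t\int|g|p_0$. One $K$ covers all small $t$, and every small value of $\nu$ occurs. With $\rho=\nu=N^{-a}$ and $1/4<a<1/2$,
\[
\npil=2N^{2a}\ll N\ll N^{4a}\sim\ndir .
\]
The pilot cannot distinguish the model from its twin, yet it consistently forecasts the whole rise of the detection rate at sizes of order $N^{4a}$.

\subsection{Strong Correlation and Fixed Sources}

Take a Gaussian cause and a fixed non-Gaussian finite normal mixture as the noise, as in the simulations of \cite[Table 4]{cddr}. As $|\rho|\to1$, $\npil$ stays bounded while $\ndir\asymp(1-\rho^2)^{-1}$. The forecast is consistent however fast $\ndir$ grows with $N$. The restriction on $|\rho|$ in Remark \ref{rem:horizon} is therefore needed.

\section{Discussion}

Within the regular class, learning how much data the direction requires can be much cheaper than learning the direction. Theorems \ref{thm:upper} and \ref{thm:lower} identify the cost of the first task, and \eqref{eq:sizes} gives the ratio of the two costs.

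The closest work is by the authors of \cite{cddr}. In \cite{inference} they study bootstrap outcome rates conditionally on the observed dataset. In \cite{cdsp} they approximate directional power under a fixed misspecified law and estimate an effect size separately for each direction. A separate HSIC estimate has noise of order $1/N$ in our regime, which swamps a signal of order $1/\ndir$. Komatsu et al.\ \cite{komatsu} vary the resample size to assess an ordering already selected. These works do not give forecasting guarantees for $N\ll\ndir$.

Several of our ingredients are classical. Bootstrap estimation of power, including the use of shifted resamples, goes back to \cite{beran,collings}. Characteristic-function contrasts \cite{chen} and the information $J_1+J_2-2$ for a rotation \cite{cardoso} come from independent component analysis. Expansions of directional evidence for small correlation appear in \cite{hyvarinen}, and nearly Gaussian sources are studied in \cite{sokol}. We regard Proposition \ref{prop:dir} as a benchmark in this tradition. Estimating performance before learning is possible is known in high-dimensional prediction \cite{kong} and multiple testing \cite{brennan}, where information is pooled over many coordinates. Here there are only two variables, and the gain comes from cancellation between the two directions.

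Some questions remain. We have no explicit rate for the remainder $\varepsilon$, and we have not assessed finite-sample accuracy numerically. Our class excludes densities with jumps, such as the truncated exponential also used in \cite{cddr}. Extensions to data-dependent bandwidths and to more variables are open.

\begin{thebibliography}{99}\small
\bibitem{beran} R. Beran. Simulated power functions. \emph{Annals of Statistics}, 14:151--173, 1986.
\bibitem{brennan} J. Brennan, R. Korlakai Vinayak, and K. Jamieson. Estimating the number and effect sizes of non-null hypotheses. arXiv:2002.07297, 2020.
\bibitem{cardoso} J.-F. Cardoso. Blind signal separation: statistical principles. \emph{Proceedings of the IEEE}, 86:2009--2025, 1998.
\bibitem{chen} A. Chen and P. J. Bickel. Consistent independent component analysis and prewhitening. \emph{IEEE Transactions on Signal Processing}, 53:3625--3632, 2005.
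\bibitem{collings} B. J. Collings and M. A. Hamilton. Estimating the power of the two-sample Wilcoxon test for location shift. \emph{Biometrics}, 44:847--860, 1988.
\bibitem{gretton} A. Gretton, K. Fukumizu, C. H. Teo, L. Song, B. Sch\"olkopf, and A. Smola. A kernel statistical test of independence. \emph{NIPS 20}, 2008.
\bibitem{gross} L. Gross. Logarithmic Sobolev inequalities. \emph{American Journal of Mathematics}, 97:1061--1083, 1975.
\bibitem{trust} How much should you trust your power analysis? The pitfalls of ignoring sampling uncertainty. arXiv:2612.47730.
\bibitem{hyvarinen} A. Hyv\"arinen and S. M. Smith. Pairwise likelihood ratios for estimation of non-Gaussian structural equation models. \emph{JMLR}, 14:111--152, 2013.
\bibitem{kagan} A. M. Kagan, Yu. V. Linnik, and C. R. Rao. \emph{Characterization Problems in Mathematical Statistics}. Wiley, 1973.
\bibitem{komatsu} Y. Komatsu, S. Shimizu, and H. Shimodaira. Assessing statistical reliability of LiNGAM via multiscale bootstrap. \emph{ICANN}, 2010.
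\bibitem{kong} W. Kong and G. Valiant. Estimating learnability in the sublinear data regime. \emph{NeurIPS 31}, 2018.
\bibitem{luo} Y. Luo and R. F. Barber. The limits of assumption-free tests for algorithm performance. arXiv:2402.07388, 2024.
\bibitem{politis} D. N. Politis and J. P. Romano. Large sample confidence regions based on subsamples under minimal assumptions. \emph{Annals of Statistics}, 22:2031--2050, 1994.
\bibitem{cddr} S. Prakash, F. Xia, and E. Erosheva. A diagnostic tool for functional causal discovery. arXiv:2406.07787, 2024.
\bibitem{cdsp} S. Prakash, F. Xia, and E. A. Erosheva. Causal discovery via statistical power (CDSP). arXiv:2605.13550, 2026.
\bibitem{inference} S. Prakash, F. Xia, and E. A. Erosheva. Statistical inference for bivariate functional causal discovery. arXiv:2609.16562, 2026.
\bibitem{sen} A. Sen and B. Sen. Testing independence and goodness-of-fit in linear models. \emph{Biometrika}, 101:927--942, 2014.
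\bibitem{shimizu06} S. Shimizu, P. O. Hoyer, A. Hyv\"arinen, and A. Kerminen. A linear non-Gaussian acyclic model for causal discovery. \emph{JMLR}, 7:2003--2030, 2006.
\bibitem{shimizu11} S. Shimizu et al. DirectLiNGAM: a direct method for learning a linear non-Gaussian structural equation model. \emph{JMLR}, 12:1225--1248, 2011.
\bibitem{sokol} A. Sokol, M. H. Maathuis, and B. Falkeborg. Quantifying identifiability in independent component analysis. \emph{Electronic Journal of Statistics}, 8:1438--1459, 2014.
\end{thebibliography}

\appendix
\section*{Appendix}

\section{Preliminary Results and Proofs}

Let $\mu$ be the law of $W$, with characteristic function $\chi(z)=\chi_1(s)\chi_2(t)$ at $z=(s,t)$. Put $\varphi=\arccos\rho$, and let $\theta\in(-\pi/4,\pi/4]$ equal $\varphi$ modulo $\pi/2$. With $\tau=|\rho|\sqrt{1-\rho^2}=|\sin2\theta|/2$,
\[
\tau\le|\theta|\le\pi\tau/2,\qquad \ndir=(\tau\nu)^{-2}.
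\]
Define $m(u)=\Delta[R_uW]$. Then $m(0)=0$ and, since the sources are centered,
\[
v:=m'(0)=s\chi_1(s)\chi_2'(t)-t\chi_1'(s)\chi_2(t).
\]
For any standardized product law $\mu$ and $x\in\mathbb R^2$, define $\xi_\mu(x)\in\mathcal H$ by
\begin{equation}\label{eq:xi}
\xi_\mu(x)(s,t)=(e^{isx_1}-\chi_1(s))(e^{itx_2}-\chi_2(t))-x_1x_2\,t\chi_1'(s)\chi_2(t).
\end{equation}
The element $\xi_\mu(W)$ is centered, and $\|\xi_\mu(x)\|\le C(1+|x_1x_2|)$. Let $G_\mu$ be the centered Gaussian element with the same covariance. Write $\sigma_\mu(a)^2=E\langle G_\mu,a\rangle^2$, and let $q_\mu$ be the $1-\alpha$ quantile of $\|G_\mu\|^2$. Then $\sigma_\mu(a)\le C\|a\|$ and $q_\mu\le C$.

We use the standard inequalities
\begin{equation}\label{eq:hell}
\TV(P^n,Q^n)\le\sqrt n\,d_H(P,Q),\qquad
\int|g|\,d|P-Q|\le d_H(P,Q)\,(2E_Pg^2+2E_Qg^2)^{1/2}.
\end{equation}

\subsection{Population Bounds}

\begin{lemma}\label{lem:score}
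Under \eqref{eq:class}, the laws of $R_uW$ and $W$ are at Hellinger distance at most $|u|\nu/2$. Also, $|\langle a,v\rangle|\le\nu\,\sigma_\mu(a)$ for every $a\in\mathcal H$.
\end{lemma}

\begin{proof}
Put $\psi_j=-p_j'/p_j$ and $f(x)=x_1\psi_2(x_2)-x_2\psi_1(x_1)$. Integration by parts gives
\[
E\psi_j(W_j)=0,\qquad EW_j\psi_j(W_j)=1,\qquad Ee^{isW_j}\psi_j(W_j)=is\chi_j(s).
\]
By independence, $Ef(W)^2=\nu^2$, $E[W_1W_2f(W)]=0$ and $E[\xi_\mu(W)f(W)]=-v$. Cauchy--Schwarz proves the second claim. For $p=p_1\otimes p_2$, the angular derivative $(x_1\partial_2-x_2\partial_1)\sqrt p=-f\sqrt p/2$ has $L^2$ norm $\nu/2$. Rotations preserve this norm, so integrating over the angle proves the first claim.
\end{proof}

\begin{lemma}\label{lem:pop}
Under \eqref{eq:class}, the functions $\lambda_j=(p_j-p_0)/\nu$ range over a relatively compact subset of $L^1((1+x^2)dx)$. For $|u|\le\pi/4$,
\[
\|m'(u)\|+\|m''(u)\|\le C\nu,\qquad \|m(u)\|\ge c|u|\nu .
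\]
\end{lemma}

\begin{proof}
We have $\nu^2=\sum_jE(\psi_j(W_j)-W_j)^2$. For the standard Gaussian law $\gamma$, the logarithmic Sobolev inequality \cite{gross} states that $\mathrm{KL}(\mu,\gamma)\le\nu^2/2$. Hence $d_H(\mu,\gamma)\le\nu$, and \eqref{eq:hell} gives
\[
\int(1+|x|^3)\,d|\mu-\gamma|\le C\nu .
\]
The characteristic functions of $\mu$ and $\gamma$, and their first two derivatives, thus differ uniformly by at most $C\nu$. Since $m\equiv0$ under $\gamma$, differentiation in $u$ gives the upper bounds.

The same estimate bounds $\int(1+|x|^3)|\lambda_j|$. The identity $p_j'-p_0'=-(\psi_j-x)p_j-x(p_j-p_0)$ bounds $\int|\lambda_j'|$. These two bounds give compactness, by Rellich's theorem on bounded intervals and the tail bound outside them.

Suppose the lower bound fails. Choose a sequence with $m(u)/(u\nu)\to0$ along which $u$, $\nu$ and $\lambda_j$ converge to $\bar u$, $\bar\nu$ and $\bar\lambda_j$. By \eqref{eq:class}, the $\bar\lambda_j$ are not both zero. Their moments of orders $0,1,2$ vanish. If $\bar u=0$, then $v/\nu\to0$, because $\|m(u)-uv\|\le C\nu u^2$.

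First let $\bar\nu>0$. The limiting sources are standardized and not both Gaussian. If $\bar u\ne0$, the coordinates of $R_{\bar u}W$ are independent in the limit. This contradicts the Darmois--Skitovich theorem, by which an independent summand that enters two independent linear forms with nonzero coefficients is Gaussian \cite{kagan}. If $\bar u=0$, the limiting $v$ vanishes. Differentiating it in $t$ at $t=0$ gives $\chi_1'=-s\chi_1$, and likewise $\chi_2'=-t\chi_2$. Both sources are then Gaussian, again a contradiction.

Now let $\bar\nu=0$, and put $\ell_j(s)=e^{s^2/2}\int e^{isx}\bar\lambda_j(x)\,dx$. These are $C^2$ functions with $\ell_j(0)=\ell_j'(0)=\ell_j''(0)=0$. If $\bar u\ne0$, the vanishing of the pointwise limit of $m(u)/\nu$ shows that
\[
\ell_1(s\cos\bar u-t\sin\bar u)+\ell_2(s\sin\bar u+t\cos\bar u)
\]
is a function of $s$ plus a function of $t$. If $\bar u=0$, the limit of $v/\nu$ gives $s\ell_2'(t)=t\ell_1'(s)$. In either case, applying $\partial_s\partial_t$ yields $\ell_1''(x)=\ell_2''(y)$ for all $x,y$. So $\ell_1=\ell_2=0$, and both $\bar\lambda_j$ vanish, a contradiction.
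\end{proof}

\subsection{Sampling Bounds}

Express $n$ observations in the source coordinates of $P$. Let $\chi^{(n)}$ be their empirical characteristic function, and let bars denote sample means. Define
\[
\|g\|_*=\sup_z\frac{|g(z)|+|\nabla g(z)|}{(1+|z|)^3},\qquad
\zeta=|\overline W|+\|\overline{WW^\top}-I\|+\|\chi^{(n)}-\chi\|_*,\qquad
\eta=\zeta\sqrt{\npil}.
\]
Unless stated otherwise, $\hat V$ and $\hat\delta$ now refer to the direction that is true under $P$. Put $D(u)=\Delta[R_u\hat V]$. By \eqref{eq:reverse}, the two statistics are exactly
\begin{equation}\label{eq:stats}
\|U\|^2\quad\text{and}\quad\|U+\sqrt n\,\hat\delta\|^2,\qquad U=\sqrt n\,D(0).
\end{equation}
Since $R_{\hat\theta}\hat\Pi R_{\hat\theta}=\hat\Pi$, using the other working direction replaces $\hat\delta$ by $-\hat\delta\circ\hat\Pi$, which has the same norm.

\begin{lemma}\label{lem:sample}
Let $P\in\mathcal P_K$. For a sample from $P$, $E\zeta\le Cn^{-1/2}$. For a sample from a law $Q$ with bounded sixth moments in source coordinates, $E\zeta=O(n^{-1/2}+d_H(P,Q))$. For any sample with $\eta\le c$, we have $\sqrt{\ndir}\,\|\hat\delta\|\ge c$. If in addition $|\theta|\le\pi/8$, then $\hat\varphi-\hat\theta=\varphi-\theta$ and
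\begin{equation}\label{eq:relative}
\sqrt{\ndir}\,\|\hat\delta-m(\theta)\|\le C\eta .
\end{equation}
\end{lemma}

\begin{proof}
For a $C^2$ function $g$,
\[
\sup_{[-T,T]^2}|g|\le|g(0)|+\int_{-T}^T|\partial_1g(s,0)|\,ds+\int_{-T}^T|\partial_2g(0,t)|\,dt+\iint_{[-T,T]^2}|\partial_1\partial_2g| .
\]
Apply this to $\chi^{(n)}-E\chi^{(n)}$ and its first derivatives. Every derivative of order at most three has pointwise variance $O(1/n)$. The expected supremum is therefore $O(T^2n^{-1/2})$ for $T\ge1$. Summing over $T=2^j$ with weights $2^{-3j}$ gives $E\|\chi^{(n)}-E\chi^{(n)}\|_*=O(n^{-1/2})$. The sample moments are controlled by their variances, and the biases under $Q$ by \eqref{eq:hell}. This proves the bounds on $E\zeta$.

The rest is deterministic. We have $\hat V_i=A(W_i-\overline W)$ for observation $i$, where $A$ is the lower triangular inverse Cholesky factor of the sample covariance. For small $\zeta$, $\|A-I\|\le C\zeta$. The characteristic function of $\hat V$ is
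\begin{equation}\label{eq:white}
\hat\chi(z)=e^{-iz\cdot A\overline W}\chi^{(n)}(A^\top z).
\end{equation}
Since $\chi$ has bounded first and second derivatives, $\|\hat\chi-\chi\|_*\le C\zeta$. Polynomials are square integrable under $\Lambda\otimes\Lambda$, so $\sup_u\|D'(u)-m'(u)\|\le C\zeta\le C\eta\nu$. Integrating from $0$ to $\hat\theta$ gives
\begin{equation}\label{eq:increment}
\|\hat\delta-m(\hat\theta)\|\le C\eta\nu|\hat\theta| .
\end{equation}

Write $B=A^{-1}$. In the coordinates $\hat V$, the effect has coefficient vector $(B_{11}\cos\varphi+B_{21}\sin\varphi,\ B_{22}\sin\varphi)$, whose angle is $\hat\varphi$. Its cross product with $(\cos\varphi,\sin\varphi)$ has size at most $C\zeta\sin\varphi$. Hence
\[
|\hat\varphi-\varphi|\le C\zeta\sin\varphi=C\zeta\tau/|\rho|\le C\eta|\theta| .
\]
The distance to $(\pi/2)\mathbb Z$ is Lipschitz, so $|\theta|/2\le|\hat\theta|\le2|\theta|$ for small $\eta$. Lemma \ref{lem:pop} and \eqref{eq:increment} now give $\|\hat\delta\|\ge c\tau\nu$. If $|\theta|\le\pi/8$, then $\hat\varphi$ and $\varphi$ have the same nearest multiple of $\pi/2$. Thus $|\hat\theta-\theta|\le C\eta|\theta|$, and $\|m'\|\le C\nu$ yields \eqref{eq:relative}.
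\end{proof}

\begin{lemma}\label{lem:clt}
Let standardized product laws $\mu_k$ have bounded sixth moments and converge weakly to a law $\mu$ with a density. Then the covariance of $G_{\mu_k}$ converges in operator norm to that of $G_\mu$, which has rank at least two, and $q_{\mu_k}\to q_\mu>0$. For samples of size $n_k\to\infty$ from $\mu_k$, we have $U\Rightarrow G_\mu$, and the $1-\alpha$ quantile of $\|U\|^2$ tends to $q_\mu$.

If the $\mu_k$ are random, converge weakly in probability, and have sixth moments bounded in probability, these conclusions hold conditionally, in probability.
\end{lemma}

\begin{proof}
The bound $\zeta=O_P(n^{-1/2})$ used only moments. For small $\zeta$,
\[
\chi^{(n)}(A^\top z)=\chi(z)+(\chi^{(n)}-\chi)(z)+\nabla\chi(z)\cdot(A-I)^\top z+O(\zeta^2(1+|z|)^4).
\]
A perturbation $g$ of $\chi$ changes $\Delta$, to first order, by $g(s,t)-g(s,0)\chi_2(t)-\chi_1(s)g(0,t)$. For $g=\chi^{(n)}-\chi$, this is the sample mean of the first term of \eqref{eq:xi}. The diagonal of $A-I$ contributes zero. The remaining entry contributes $A_{21}t\chi_1'(s)\chi_2(t)$, where $A_{21}=-\overline{W_1W_2}+O(\zeta^2)$. The phase in \eqref{eq:white} multiplies $\Delta$ by $1+O(\zeta|z|)$. Therefore, in $\mathcal H$,
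\[
U=\sqrt n\;\overline{\xi_{\mu_k}(W)}+O_P(n^{-1/2}).
\]
Couple $W^{(k)}\sim\mu_k$ and $W\sim\mu$ so that $W^{(k)}\to W$ almost surely. The moment bound gives $E\|\xi_{\mu_k}(W^{(k)})-\xi_\mu(W)\|^2\to0$. This yields convergence of the covariances in trace norm, and so $G_{\mu_k}\Rightarrow G_\mu$. It also lets us replace the summands by i.i.d.\ copies of $\xi_\mu(W)$. The central limit theorem in Hilbert space then gives $U\Rightarrow G_\mu$.

By the Riemann--Lebesgue lemma, $\xi_\mu(x)(s,t)=e^{isx_1}(e^{itx_2}-\chi_2(t))+o(1)$ as $s\to\infty$. The second factor is nonzero for $t\ne0$. Two support points with different first coordinates thus give linearly independent values of the continuous map $\xi_\mu$, so the rank is at least two. The distribution function of $\|G_\mu\|^2$ is then continuous and strictly increasing on $[0,\infty)$, and the quantiles converge.

For each fixed moment bound, the sequential statement says that the approximation is uniform over a small weak neighborhood of $\mu$ and large $n$. This proves the assertion for random $\mu_k$.
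\end{proof}

\subsection{Outcome Probabilities}

By Lemma \ref{lem:pop}, the source laws satisfying \eqref{eq:class} have a weakly compact closure whose members have densities. Fix a member, and abbreviate its $G_\mu,\sigma_\mu,q_\mu$ to $G,\sigma,q$. Let $F(a)$ be the vector of outcome probabilities for the statistics $\|G\|^2$ and $\|G+a\|^2$, with both critical values $q$. For a fixed $c_1>0$, put
\[
\mathcal B=\{b\in\mathcal H:\ \|b\|\le1/c_1,\ \sigma(b)\ge c_1\}.
\]

\begin{lemma}\label{lem:outcome}
(a) For $b,b'\in\mathcal B$, we have $\sup_{h>0}|F(hb')-F(hb)|\le C\|b'-b\|$. The constant may depend on $c_1$, but not on the member of the closure.

(b) Suppose $U_k\Rightarrow G$, $b_k\in\mathcal B$, $\|b_k'-b_k\|\to0$ in probability, and two critical values tend to $q$ in probability. Then the outcome probabilities for $\|U_k\|^2$ and $\|U_k+hb_k'\|^2$ equal $F(hb_k)+o(1)$, uniformly in $h>0$. No independence is required.
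\end{lemma}

\begin{proof}
Norms on $\mathcal B$ are bounded below. For (b), extend the probability space so that $U_k$ is within $o_P(1)$ of a copy of $G$.

For DirectLiNGAM, the correct outcome is the event $2\langle G,b\rangle/\|b\|^2>-h$. Its probability is $\Phi(h\|b\|^2/\{2\sigma(b)\})$, where $\Phi$ is the normal distribution function. The logarithm of $\|b\|^2/\sigma(b)$ is Lipschitz on $\mathcal B$, and $x\Phi'(x)$ is bounded. This proves (a). The variable $2\langle G,b\rangle/\|b\|^2$ has a bounded density and changes by $o_P(1)$ under the substitutions in (b). This proves (b).

For the test-based approach, we claim that for $a\in\mathcal H$ and $0<\epsilon\le1$,
\begin{equation}\label{eq:shell}
P\big(\big|\|G+a\|-\sqrt q\big|\le\epsilon\big)\le\frac{C\epsilon}{1+\|a\|}.
\end{equation}
Write $G=G_1+G_2$, where $G_1$ is the projection on two leading covariance eigenvectors and $G_2$ is independent of it. By Lemma \ref{lem:clt} and compactness, both eigenvalues lie in $[c,C]$. Hence $1+|x|$ times the density of $G_1$ is bounded by $C$. Given $G_2$, the event in \eqref{eq:shell} confines $G_1$ to an annulus or disc of area at most $C\epsilon$. On that event, $1+\|a\|\le C(1+\|G_1\|)(1+\|G_2\|)$. Integration proves \eqref{eq:shell}.

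Consequently, $F$ has local Lipschitz constant at most $C/(1+\|a\|)$ at $a$. In (a) we may assume $\|b'-b\|\le\|b\|/2$. Integrating along the segment from $hb$ to $hb'$ gives the bound $Ch\|b'-b\|/(1+ch)$, which proves (a). For (b) and $h\le h_1$, the norms and critical values change by $o_P(1)$, so \eqref{eq:shell} applies. For $h>h_1$, the reverse direction is rejected in both experiments, except with a probability that vanishes as $k\to\infty$ and then $h_1\to\infty$. The other test does not involve $h$.
\end{proof}

By Lemma \ref{lem:pop}, every sequence in $\mathcal P_K$ has a subsequence along which $\rho$, $\nu$, $\lambda_1$, $\lambda_2$ and the sign of $\theta$ converge. From now on we work along such subsequences, and $G,\sigma,q,F$ refer to the limiting source law. By Lemmas \ref{lem:sample} and \ref{lem:clt} and by \eqref{eq:reverse}, the bootstrap in each direction converges to a nonzero Gaussian element as the sample size grows. Its critical value converges as well.

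Call the sequence \emph{separated} if $\npil/\ndir\to0$. By \eqref{eq:sizes}, either $|\rho|\to1$, or both $\rho$ and $\nu$ tend to zero. In both cases $\theta\to0$. Two further facts hold for separated sequences.

First, $m(\theta)=\theta v+O(\nu\theta^2)$, and $v/\nu$ converges in $\mathcal H$ because the $\lambda_j$ converge. Lemmas \ref{lem:score} and \ref{lem:pop} give
\begin{equation}\label{eq:b}
\sqrt{\ndir}\,m(\theta)\to b,\qquad c\le\|b\|\le C,\qquad |\langle a,b\rangle|\le\sigma(a)\quad\text{for all }a\in\mathcal H.
\end{equation}
In particular, $\sigma(b)\ge\|b\|^2$. We can therefore fix $c_1$, independently of the sequence, so that $\mathcal B$ contains a ball of radius $c$ around $b$.

Second, $\Pi=\diag(1,-1)R_{\varphi-\theta}$ is eventually constant, and the reverse standardized sample converges to the image of the limiting source law under $\Pi$. If $|\rho|\to1$, then $\Pi$ is diagonal. Otherwise the limiting sources are Gaussian. In either case \eqref{eq:xi} gives $\xi_{\Pi\mu}(\Pi x)=\xi_\mu(x)\circ\Pi$ for the limiting $\mu$. Thus the reverse bootstrap converges to $G\circ\Pi$, and both critical values tend to $q$.

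\begin{lemma}\label{lem:limit}
Let $r_\infty=(1,0,0,0)$ for DirectLiNGAM and $r_\infty=(1-\alpha,0,\alpha,0)$ for the test-based approach.

(a) If $n/\ndir\to\infty$, the reverse statistic diverges in probability and $r_n\to r_\infty$.

(b) If the sequence is separated and $n/\npil\to\infty$, then $r_n-F(\sqrt{n/\ndir}\,b)\to0$.
\end{lemma}

\begin{proof}
In both cases $n/\npil\to\infty$, because $\npil\le C\ndir$. So $\eta\to0$ in probability and $U\Rightarrow G$. In (a), Lemma \ref{lem:sample} gives $\sqrt n\|\hat\delta\|\to\infty$, and the claim follows from \eqref{eq:stats}. In (b), \eqref{eq:relative} gives $\sqrt{\ndir}\,\hat\delta\to b$ in probability. Apply Lemma \ref{lem:outcome}(b) to \eqref{eq:stats}.
\end{proof}

\section{Proofs of the Results in the Main Text}

\subsection{Proof of Proposition \ref{prop:dir}}

Define $P^\dagger$ by replacing $W$ with $R_{-\theta}W$ in \eqref{eq:model}. The two variables become the projections of $W$ at angles $-\theta$ and $\varphi-\theta$. The latter is a multiple of $\pi/2$, so the former effect is now a source up to sign. Hence $P^\dagger$ is a LiNGAM in the opposite direction with correlation $\rho$, and its sources are a signed permutation of $W$. Lemma \ref{lem:score} gives $d_H(P,P^\dagger)\le|\theta|\nu/2\le\ndir^{-1/2}$, and \eqref{eq:hell} proves (a). Part (b) is Lemma \ref{lem:limit}(a). \qed

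\subsection{Proof of Theorem \ref{thm:upper}}

It suffices to bound the expected error by $C\sqrt{\npil/N}+o(1)$ along every sequence with $M,N\to\infty$, with $C$ independent of the sequence. Pass to a subsequence as above, on which the working direction is always true or always false. Let $\mathcal E$ be the event that the pilot has $\eta\le c$, for a sufficiently small $c$. By Lemma \ref{lem:sample} and Markov's inequality,
\begin{equation}\label{eq:eta}
E\eta+P(\mathcal E^c)\le C\sqrt{\npil/N}.
\end{equation}

Suppose first that the sequence is not separated. Then $n/\ndir\to\infty$ uniformly over $n\ge M\npil$, so $r_n\to r_\infty$ uniformly. On $\mathcal E$, we also have $\sqrt n\|\hat\delta\|\ge c\sqrt{n/\ndir}\to\infty$. Conditionally, $U^*$ converges to a nonzero Gaussian element and $\hat q$ to the corresponding quantile. Hence $\sup_n|\hat r_n-r_\infty|=o_P(1)$ on $\mathcal E$, and \eqref{eq:eta} finishes this case.

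Now suppose that the sequence is separated. If the working direction is false, then on $\mathcal E$ the algorithm uses the pair $(U^*,-\hat\delta\circ\Pi)$. Apply the isometry $a\mapsto-a\circ\Pi$ to both members. This leaves the forecast unchanged, restores $\hat\delta$, and gives a bootstrap element converging to $-G$, which has the law of $G$. We may therefore treat both working directions together.

Put $\hat b=\sqrt{\ndir}\,\hat\delta$ and $h=\sqrt{n/\ndir}$. On $\mathcal E$, \eqref{eq:relative} and \eqref{eq:b} give $\|\hat b-b\|\le C\eta+o(1)$, so eventually $\hat b\in\mathcal B$. Now
\[
|\hat r_n-r_n|\le|\hat r_n-F(h\hat b)|+|F(h\hat b)-F(hb)|+|F(hb)-r_n| .
\]
The first term is $o_P(1)$, by Lemma \ref{lem:outcome}(b) applied conditionally on the pilot. The second is at most $C\eta+o(1)$, by Lemma \ref{lem:outcome}(a). The third is $o(1)$, by Lemma \ref{lem:limit}(b). All three bounds are uniform over $n\ge M\npil$. Errors are at most one, so taking expectations and using \eqref{eq:eta} proves the inequality. For the final assertion, take $M=N/\npil$. \qed

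\subsection{Proof of Theorem \ref{thm:lower}}

We use Le Cam's two-point bound. If a parameter differs by $d$ between $P$ and $P'$, every estimator has expected absolute error at least $\frac d2\{1-\TV(P^N,P'^N)\}$ under one of them.

(a) Use the sources \eqref{eq:family} with $\nu=\sqrt{2L/N}$. Let $P$ and $P'$ be given by \eqref{eq:model} with correlations $\rho=\nu$ and $\rho'=\rho+N^{-1/2}=(1+\beta)\rho$, where $\beta=(2L)^{-1/2}$. Both have $\npil\le N/L$. They share the law of the cause, and their conditional laws are $N(\rho x,1-\rho^2)$ and $N(\rho'x,1-\rho'^2)$. Thus $N\,\mathrm{KL}(P,P')\to1/2$, and Pinsker's inequality gives $\TV(P^N,P'^N)\le1/2+o(1)$.

Both sequences are separated. In this family $v$ is linear in the parameter $t$ of \eqref{eq:family}, and $\nu/t$ converges. They therefore have the same limits $G$ and $b$, which do not depend on $L$. Let $f(h)$ be the correct-direction coordinate of $F(hb)$. Its limits at zero and infinity are $1/2$ and $1$ for DirectLiNGAM, and $0$ and $1-\alpha$ for the test-based approach.

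Choose $0<h_0<h_1$ such that $f(h)\ge f(h_0)+c$ for all $h\ge h_1$. The sequence $h_0(1+\beta)^j$ reaches $h_1$ within $C/\beta$ steps. Some $h\in[h_0,h_1]$ thus satisfies
\[
f((1+\beta)h)-f(h)\ge c\beta .
\]
Take $n=\lceil h^2\ndir(P)\rceil\sim h^2N^2/(4L^2)$. By Lemma \ref{lem:limit}(b), the correct rates under $P$ and $P'$ tend to $f(h)$ and $f((1+\beta)h)$. The two-point bound completes the proof.

(b) We first find $P''\in\mathcal P_K$ with $d_H(P,P'')\le C\min\{|\rho|,\nu\}$ and $\ndir(P'')$ arbitrarily large. If $\nu\le|\rho|$, replace the sources by \eqref{eq:family} with $t$ small. Both source laws are within Hellinger distance $\nu$ of the Gaussian.

If $|\rho|<\nu$, replace the effect by $\epsilon\rho W_1+\sqrt{1-\rho^2}\,W_2$, with $\epsilon>0$ small. This law is in $\mathcal P_K$, since scales are free. A shift by $a$ moves $\sqrt{p_2}$ by at most $|a|\sqrt{J_2}/2$ in $L^2$. This gives $d_H(P,P'')\le C|\rho|$ for $|\rho|\le1/2$, and the bound is trivial for $|\rho|>1/2$.

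Arrange that $\ndir(P'')\ge\max\{16n,\npil(P)\}$. By Proposition \ref{prop:dir}(a), the correct rates of any method at $P''$ and its twin sum to at most $5/4$. Let $P'$ be one of these two laws with correct rate at most $5/8$. Then $d_H(P,P')\le C\npil(P)^{-1/2}$. Apply \eqref{eq:hell} and the two-point bound with $d=1/8$. \qed

\subsection{Proof of Theorem \ref{thm:robust}}

Set $n_0=4q_\mu/\|m(\theta)\|^2$, computed under $P_N$. Lemmas \ref{lem:pop} and \ref{lem:clt} give $n_0\asymp\ndir$. Pass to a convergent subsequence, which is separated.

For a sample from $Q_N$ of any size $n$ with $n/\npil\to\infty$, Lemma \ref{lem:sample} gives $\eta\to0$ in probability. Hence
\begin{equation}\label{eq:robust}
\|\hat\delta\|/\|m(\theta)\|\to1\quad\text{in probability.}
\end{equation}
The two standardized samples have the same weak limits as under $P_N$, and their sixth moments are bounded in probability. By Lemma \ref{lem:clt}, both critical values $\hat q_1,\hat q_2$ tend to $q$. Taking $n=N$ proves (a).

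(b) By \eqref{eq:stats} and the triangle inequality, rejecting neither direction requires
\[
\sqrt n\,\|\hat\delta\|\le\sqrt{\hat q_1}+\sqrt{\hat q_2}=2\sqrt q+o_P(1).
\]
By \eqref{eq:robust}, the left side is $2\sqrt{qn/n_0}\,(1+o_P(1))$. The probability thus tends to zero along every choice of $n\ge(1+\epsilon)n_0$.

If $Q_N=P_N$ and $n=\lceil(1-\epsilon)n_0\rceil$, Lemma \ref{lem:limit}(b) gives the limit
\[
P(\|G\|^2\le q,\ \|G+hb\|^2\le q),\qquad \|hb\|=2\sqrt{(1-\epsilon)q}.
\]
The point $-hb/2$ is interior to both balls. By \eqref{eq:b}, it is orthogonal to the null space of the covariance of $G$, so it lies in the support of $G$. The limit is therefore positive. Since this holds along every convergent subsequence, the rate is bounded away from zero.

(c) Choose $u>0$ with $\ndir^{-1/2}\ll u\nu\ll N^{-1/2}$. Then $u\to0$, because $N\nu^2\to\infty$. Define $Q_N$ by replacing $W$ with $R_uW$ in \eqref{eq:model}. By Lemma \ref{lem:score}, $Q_N$ satisfies the hypotheses and $\TV(Q_N^N,P_N^N)\to0$.

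The former cause is now $W_1\cos u+W_2\sin u$. The statistic that uses it as predictor equals the reverse statistic in the LiNGAM with sources $W$ and correlation $\cos u$. That model has detection scale of order $(u\nu)^{-2}=o(n)$, so the statistic diverges by Lemma \ref{lem:limit}(a). By \eqref{eq:robust}, $\sqrt n\|\hat\delta\|=O_P(1)$, so the other statistic diverges too. Both directions are rejected with probability tending to one. Under $P_N$, the true direction is rejected with probability $\alpha+o(1)$, by Lemma \ref{lem:clt}. \qed

\end{document}
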